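# Classification of the norm-based scalarizations with star-shaped weight set components for multiobjective discrete optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights for which a given image is optimal for a scalarization form its weight set component. Helfrich, Perini, Halffmann, Boland and Ruzika proved that the nonempty components of the weighted Tchebycheff scalarization, and their nonempty intersections, are star-shaped. We determine all monotone norms for which these statements hold in every discrete instance, assuming at least three objectives, a utopia reference point, and weights that multiply the objectives. Up to scaling and permuting the objectives, the statement on components holds exactly for the weighted sum, the weighted Tchebycheff norm, and an explicit one-parameter family. The statement on intersections holds for exactly three of these norms. The classification extends to weights that enter through a fixed positive power. We also show that every strongly monotone norm that is nondifferentiable at some positive point produces a disconnected component in some instance. This applies to the modified augmented weighted Tchebycheff norm for every positive augmentation parameter.

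## 1 Introduction

When several objectives conflict, a decision maker is often asked to express preferences through weights. It then matters which weights lead to the same decision, and whether they form a region that is easy to explore.

We consider a multiobjective discrete optimization problem
$$\min\{f(x)=(f_1(x),\dots,f_p(x))^\top : x\in X\}$$
with a finite feasible set $X$ and set of images $Y=f(X)\subseteq\mathbb R^p$. We write $y\leqq\bar y$ if $y_i\le\bar y_i$ for all $i$, and $y<\bar y$ if all these inequalities are strict. An image $y$ is *nondominated* if no other image $\bar y$ satisfies $\bar y\leqq y$. Products, quotients, powers, exponentials and logarithms of vectors are taken componentwise.

A norm-based scalarization minimizes a weighted distance to a reference point. We use a utopia point, that is, a point strictly below all images, and place it at the origin. Given a norm $g$ and a weight $\lambda$ in the *weight set* $\Lambda=\{\lambda\geqq0:\sum_i\lambda_i=1\}$, the problem is to minimize $g(\lambda y)$ over $y\in Y$. The *weight set component* of $y\in Y$ is
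$$\Lambda(y)=\{\lambda\in\Lambda: g(\lambda y)\le g(\lambda\bar y)\text{ for all }\bar y\in Y\}.\tag{1.1}$$
The weighted sum and the weighted Tchebycheff scalarization arise from
$$g^{WS}(w)=\sum_i w_i\qquad\text{and}\qquad g^{TS}(w)=\max_i w_i .$$

The components of $g^{WS}$ are convex. Those of $g^{TS}$ need not be, but each nonempty one is *star-shaped* [8]: it contains a *kernel point*, which is joined to every other point of the component by a segment inside the component. In this article, we find the exact range of this theorem among monotone norms.

### 1.1 Related work

For the weighted sum, the weight set decomposition is studied by Benson and Sun [2] and by Przybylski et al. [13]. For the weighted Tchebycheff scalarization [17], Ralphs et al. [14] work with the components of biobjective problems, and Bozkurt et al. [3] write components as unions of polytopes.

The closest work is that of Helfrich et al. [8]. For $g^{TS}$ and any number of objectives, they prove that every instance has the following properties (Corollary 2.12, Corollary 3.4 and Proposition 2.14 there).

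- **(S)** Every nonempty weight set component is star-shaped.
- **(I)** Every nonempty intersection of weight set components is star-shaped.
- **(L)** Every component has a convex intersection with every segment that joins a vertex of $\Lambda$ to a relative interior point of the opposite facet.

Perini et al. [12] compute this decomposition for three objectives. Weighted $\ell_q$-norms and the modified augmented weighted Tchebycheff norm [9] are proposed in [8] as subjects of further research. General norm-based scalarizations are studied in [7] with respect to approximation. Star-shapedness of related cells is also studied for Voronoi and Laguerre diagrams, see [4, 6]. We are not aware of earlier work that establishes (S) for $p\ge3$ and a norm other than the two above, or that proves a converse.

Our proofs draw on three ideas from elsewhere. The correspondence in Lemma 2.3 is the factorization of Lozanovskii [11], known for convex corners as the entropy splitting of Csiszár et al. [5]. Proposition 4.3 is a nonsmooth version of Loeper's link between connected contact sets and $c$-segments in optimal transport [10]. Finally, we use the local fundamental theorem of projective geometry [1, 16].

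### 1.2 Our contribution

Let $r=w_1+\dots+w_{p-1}$ and $t=w_p$. For $\kappa<1$, define
$$g_\kappa(w)=\begin{cases} r, & r\ge t,\\ t\,(1-\kappa+\kappa r/t)^{1/\kappa}, & r<t,\end{cases}\qquad\text{and}\qquad g_{-\infty}(w)=\max\{r,t\}.\tag{1.2}$$
For $\kappa=0$, the second case is read as $t\,e^{r/t-1}$. For $\kappa=1/2$, it equals $(r+t)^2/(4t)$.

Our main result, Theorem 5.3, states that for $p\ge3$ the following lists are complete among monotone norms, up to scaling and permuting the variables.

| Property required in every instance | Norms |
|---|---|
| (S) | $g^{WS}$, $g^{TS}$, and $g_\kappa$ with $-\infty\le\kappa<1$ |
| (I) | $g^{WS}$, $g^{TS}$, $g_{-\infty}$ |
| (S) and (L) | $g^{WS}$, $g^{TS}$ |

Thus, the star-shapedness theorem of [8] extends to a continuum of further monotone norms and to no others. We assume no smoothness, symmetry or polyhedrality.

In Sect. 2, we introduce a class of scalarizing functions that contains all monotone norms and also covers powers of weights. Section 3 treats the norms (1.2). In Sect. 4, we study which weights a component must contain once it contains two given weights. This yields the result on disconnected components and prepares the classification in Sect. 5. Section 6 concludes.

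## 2 Foundations

Let $[p]=\{1,\dots,p\}$, let $e_i$ be the $i$th unit vector, and let $\mathbf 1$ be the all-ones vector. For $I\subseteq[p]$, the vector $w_I$ agrees with $w$ on $I$ and is zero elsewhere. We write $\hat w=(w_1,\dots,w_{p-1})$, and $|w|$ for the sum of the entries of $w\geqq0$. Closed and open segments are denoted by $[a,b]$ and $]a,b[$.

**Assumption 1** An instance is a nonempty finite set $Y$ of positive vectors in $\mathbb R^p$.

**Definition 2.1** A *monotone norm* is a function $N$ on the nonnegative orthant that is convex, positively homogeneous, nondecreasing in each variable, and positive outside the origin. A function $g$ is *admissible* if $g(w)=N(w^{1/q})^q$ for a monotone norm $N$ and some $q>0$. It is *strongly monotone* if $v\leqq w$ and $v\ne w$ imply $g(v)<g(w)$. Two admissible functions are *equivalent* if one arises from the other by permuting the variables and multiplying them by positive constants.

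Admissible functions are continuous, and we define their components by (1.1). Since $g(\lambda y^q)=N(\lambda^{1/q}y)^q$, they cover weights that enter a monotone norm through a fixed power. We say that $g$ has property (S), (I) or (L) if the property holds in every instance. Each of them is invariant under equivalence, because the images can be scaled and permuted accordingly.

For a set $C$ of nonzero nonnegative vectors, let $\operatorname{cone}(C)=\{\alpha w:\alpha>0,\ w\in C\}$. A point $k\in C\subseteq\Lambda$ is a kernel point of $C$ if and only if $k+\operatorname{cone}(C)\subseteq\operatorname{cone}(C)$. In particular, radial projection onto $\Lambda$ preserves star-shapedness.

From now on, $g$ is admissible. Put
$$B=\{w\geqq0:g(w)\le1\},\qquad S=\{w\geqq0:g(w)=1\}.$$
Convexity of $N$ gives
$$u,v\in B\ \Longrightarrow\ \Big(\frac{u^{1/q}+v^{1/q}}2\Big)^{q}\in B.\tag{2.1}$$
The $i$th entry of this mean is at least $\sqrt{u_iv_i}$, and it is larger if $u_i\ne v_i$. By homogeneity, $g(\sqrt{uv})\le\sqrt{g(u)g(v)}$. Hence, for $w\in S$, the function $\Psi_w(d)=\log g(we^d)$ is convex on $\mathbb R^p$.

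**Definition 2.2** The *shares* of $w\in S$ are the elements of
$$\sigma(w)=\partial\Psi_w(0)=\{s\in\mathbb R^p:\log g(wz)\ge\langle s,\log z\rangle\text{ for all }z>0\}.$$

The function $\Psi_w$ is nondecreasing and satisfies $\Psi_w(d+c\mathbf 1)=\Psi_w(d)+c$. So $\sigma(w)$ is a nonempty compact convex subset of the standard simplex. To keep shares apart from weights, we denote this simplex by $\Delta$ and the set of its positive points by $\Delta^\circ$.

The graph of $\sigma$ is closed, and $w_i=0$ forces $s_i=0$ for $s\in\sigma(w)$. At a positive $w\in S$, the function $g$ is differentiable if and only if $\sigma(w)$ is a singleton, and then $\sigma(w)=\{w\nabla g(w)\}$. Such points are dense in $S$ [15, Theorems 25.1 and 25.5]. With the convention $0\log0=0$, let
$$E(s)=\max_{u\in B}\langle s,\log u\rangle\qquad(s\in\Delta).$$

**Lemma 2.3**

(i) Let $s\in\Delta$ have support $I$, and let $w\in S$. Then $s\in\sigma(w)$ if and only if $w$ attains $E(s)$. In this case, the maximizers are exactly the $u\in B$ with $u_I=w_I$, and they all lie in $S$. In particular, $g(w_I)=1$ and $s\in\sigma(w_I)$.

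(ii) Each $s\in\Delta^\circ$ is a share of exactly one point $\xi(s)\in S$. This point is positive, depends continuously on $s$, and is maximal in $B$ with respect to $\leqq$.

(iii) On $\Delta^\circ$, we have $dE=\sum_i\log\xi_i(s)\,ds_i$. For $w>0$,
$$\log g(w)=\sup_{s\in\Delta^\circ}\big(\langle s,\log w\rangle-E(s)\big).\tag{2.2}$$

(iv) For $s,\bar s\in\Delta^\circ$, the set $\xi([s,\bar s])$ is a point or an arc with endpoints $\xi(s)$ and $\xi(\bar s)$.

*Proof* (i) Every maximizer is positive on $I$ and, by scaling, lies in $S$. If $w$ is a maximizer, comparison with $wz/g(wz)$ shows $s\in\sigma(w)$. Conversely, let $s\in\sigma(w)$, and let $u\in B$ be positive on $I$. By continuity, the inequality in Definition 2.2 holds for the vector $z$ that equals $u/w$ on $I$ and is zero elsewhere. Thus,
$$0\ge\log g(u_I)\ge\langle s,\log u\rangle-\langle s,\log w\rangle .$$
Two maximizers cannot differ on $I$, since their mean (2.1) would be better. The entries outside $I$ do not affect the objective.

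(ii) Existence, uniqueness, positivity and maximality follow from (i). Continuity follows because $\sigma$ has a closed graph and $S$ is compact.

(iii) For $s,\bar s\in\Delta^\circ$, optimality gives
$$\langle\bar s-s,\log\xi(s)\rangle\le E(\bar s)-E(s)\le\langle\bar s-s,\log\xi(\bar s)\rangle,\tag{2.3}$$
with strict inequalities unless $\xi(s)=\xi(\bar s)$. Continuity of $\xi$ yields the formula for $dE$. For (2.2), we may assume $w\in S$. The finite concave function $\langle s,\log w\rangle-E(s)$ on $\Delta$ is nonpositive and vanishes on $\sigma(w)$. Its supremum over $\Delta^\circ$ is therefore zero.

(iv) Apply (2.3) to pairs of points of $[s,\bar s]$. It shows that $u\mapsto\langle\bar s-s,\log u\rangle$ is injective on $\xi([s,\bar s])$, with minimum at $\xi(s)$ and maximum at $\xi(\bar s)$. So it is a homeomorphism onto a compact interval. □

We write $M=\xi(\Delta^\circ)$. With two objectives, there is nothing to classify.

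**Proposition 2.4** For $p=2$, all weight set components of an admissible function are convex.

*Proof* The function $\chi(\tau)=\log g(e^\tau,1)$ is convex. For $\lambda$ proportional to $(e^\tau,1)$, the difference $\log g(\lambda\bar y)-\log g(\lambda y)$ has the form $\chi(\tau+a)-\chi(\tau+b)+c$. It is therefore monotone in $\tau$ and, by continuity, along all of $\Lambda$. So each inequality in (1.1) defines an interval. □

In the remainder, we assume $p\ge3$.

## 3 A family of norms with star-shaped weight set components

In this section, we decide which of the three properties hold for the functions (1.2). Write $g_\kappa(w)=h(r,t)$.

For finite $\kappa$, let $\varphi(r)=h(r,1)$. This function is positive, strictly increasing, convex and continuously differentiable on $[0,\infty)$. It is strictly convex on $[0,1]$, where $\varphi'=\varphi^{1-\kappa}$, and it equals $r$ on $[1,\infty)$. The function $\varphi(r)-r\varphi'(r)$ is nonincreasing and vanishes for $r\ge1$, so it is nonnegative. Hence $h(r,t)=t\varphi(r/t)$ is convex and nondecreasing in both variables, and $g_\kappa$ is a monotone norm. Clearly, so is $g_{-\infty}$.

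**Lemma 3.1** Let $W_t\subseteq\mathbb R^{p-1}$, $0\le t\le t^*$, be compact convex sets that increase with $t$ and are not all empty. Then $\{(\mu,t):\mu\in W_t\}$ has a kernel point of the form $(\mu^*,t^*)$.

*Proof* By compactness, some $\mu^*$ lies in all nonempty sets $W_t$. Let $\mu\in W_t$. A convex combination of $(\mu,t)$ and $(\mu^*,t^*)$ has its first part in $W_t$ and its last entry in $[t,t^*]$. □

**Proposition 3.2** The norm $g_\kappa$ has property (S) for $-\infty<\kappa<1$.

*Proof* Let $\Lambda(y)\ne\emptyset$. The substitution $w=\lambda y$ maps $\operatorname{cone}(\Lambda(y))$ linearly onto
$$K=\{w\geqq0,\ w\ne0: g_\kappa(wz)\ge g_\kappa(w)\text{ for all }z\in Z\},\qquad Z=\{\bar y/y:\bar y\in Y\}.$$
Let $K^-$ and $K^+$ be the parts of $K$ with $r\le t$ and $r\ge t$, respectively.

We first show that $K^-$ is convex. Define $\psi$ on $(0,\infty)$ by $\psi(1)=1$ and $\psi'(x)=\min\{x,1\}^{\kappa-1}$. Then $\psi$ is strictly increasing and $\psi(\varphi(r))=r$ for $r\ge0$. For $w=(\mu,1)$ with $|\mu|\le1$ and $c=1/z_p$, the constraint given by $z$ is equivalent to
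$$c\,\langle\hat z,\mu\rangle\ge F(|\mu|),\qquad F(r)=\psi(c\,\varphi(r)).$$
On $[0,1]$, the derivative
$$F'(r)=c\,\min\{c\varphi(r),1\}^{\kappa-1}\varphi(r)^{1-\kappa}=c\,\max\{1/c,\varphi(r)\}^{1-\kappa}$$
is nondecreasing. So $F$ is convex, and hence so is $K^-$.

If $K^+$ is empty, we are done. Otherwise, consider its section $r=1$. It consists of the points $(\mu,t)$ with $0\le t\le1$ and $\mu$ in
$$W_t=\{\mu\geqq0:|\mu|=1,\ h(\langle\hat z,\mu\rangle,z_pt)\ge1\text{ for all }z\in Z\}.$$
Since $h$ is continuous and nondecreasing, these sets are compact, convex and increasing in $t$. Lemma 3.1 provides $k=(\mu^*,1)\in K^+$ with $k+K^+\subseteq K^+$. This point also lies in the convex cone $K^-$. Therefore $k+K\subseteq K$. □

**Proposition 3.3** The norm $g_\kappa$ has property (I) if and only if $\kappa=-\infty$.

*Proof* Let $g=g_{-\infty}$ and $\emptyset\ne\bar Y\subseteq Y$. The set $\bigcap_{y\in\bar Y}\Lambda(y)$ is the radial projection of
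$$W=\{\lambda\geqq0: g(\lambda y)\le1\text{ for }y\in\bar Y,\ \ g(\lambda y)\ge1\text{ for }y\in Y\}.$$
A point $(\mu,t)\geqq0$ lies in $W$ if and only if $t\le\min_{y\in\bar Y}1/y_p$ and
$$\langle\hat y,\mu\rangle\le1\ \text{ for }y\in\bar Y,\qquad\langle\hat y,\mu\rangle\ge1\ \text{ for }y\in Y\text{ with }ty_p<1 .$$
If $W\neq\emptyset$, Lemma 3.1 applies.

Now let $\kappa$ be finite. Take $Y=\{\mathbf 1,z\}$ with $z=(\frac12,2,\dots,2,\frac12)$, and let $K=\operatorname{cone}(\Lambda(\mathbf 1)\cap\Lambda(z))$. The linear map $T\lambda=(|\hat\lambda|,\langle\hat z,\hat\lambda\rangle,\lambda_p)$ satisfies
$$T(K)=\{(r,m,t)\ne0: t\ge0,\ r/2\le m\le2r,\ h(m,t/2)=h(r,t)\}.$$
In the open region $t/2<r<t$, we have $t/2<r\le h(r,t)\le t<2r$. There the equation forces $m>t/2$, so that $h(m,t/2)=m$. Hence, in this region, $T(K)$ is the cone over the strictly convex curve $\{(r,\varphi(r),1):\frac12<r<1\}$.

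A kernel point $k$ would give $x+\varepsilon Tk\in T(K)$ for all $x\in T(K)$ and $\varepsilon>0$. Choosing $x$ on the curve and not proportional to $Tk$, we would obtain a segment in the curve. This is impossible. □

**Proposition 3.4** No norm $g_\kappa$ with $-\infty\le\kappa<1$ has property (L).

*Proof* Let $Y=\{\mathbf 1,z\}$ with $z=(1,\frac12,\dots,\frac12,c)$, and consider the unnormalized weights $\lambda=(\tau,1,\dots,1)$. If $c>1$ is large enough, then $\mathbf 1$ is optimal for $\tau=0$. It is also optimal for $e_1$. For $\tau\ge c$, however,
$$g_\kappa(\lambda z)=\tau+\tfrac{p-2}2<\tau+p-2=g_\kappa(\lambda).\qquad\square$$

## 4 The hull of two weights

We return to an arbitrary admissible function $g$ and identify $\Lambda$ with $S$ by radial projection. The segment between $v,w\in S$ then becomes
$$A(v,w)=S\cap\operatorname{cone}([v,w]).$$
Star-shapedness of subsets of $S$ always refers to these segments.

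**Definition 4.1** The *hull* of $v,w\in S$ is
$$H(v,w)=\{u\in S: g(uz)\ge\min\{g(vz),g(wz)\}\text{ for all }z>0\}.$$
A *test component* is a weight set component that has interior points relative to $\Lambda$ and belongs to a nondominated image of an instance with integer images.

**Proposition 4.2** If all test components are connected, then so are all hulls. If all test components are star-shaped, then so are all hulls.

*Proof* Enumerate the rational vectors $z>0$ with $\min\{g(vz),g(wz)\}>1$ as $z^1,z^2,\dots$. None of them satisfies $z\leqq\mathbf 1$. So $\mathbf 1$ is nondominated in the instance $\{\mathbf 1,z^1,\dots,z^n\}$. Its component is
$$C_n=\{u\in S:g(uz^j)\ge1\text{ for }j\le n\},$$
which contains a neighborhood of $v$ in $S$. Multiplying all images by a common denominator shows that $C_n$ is a test component.

Clearly, $H(v,w)\subseteq C_n$. If $u\notin H(v,w)$, then scaling and perturbing a violating vector $z$ gives an index $j$ with $g(uz^j)<1$. Hence $H(v,w)=\bigcap_nC_n$.

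A decreasing intersection of compact connected sets is connected. If $k^n$ is a kernel point of $C_n$, then $A(k^n,u)\subseteq C_m$ for all $u\in H(v,w)$ and $n\ge m$. So every accumulation point of $(k^n)$ is a kernel point of $H(v,w)$. □

Hulls can be located by means of shares.

**Proposition 4.3**

(i) If $u\in H(v,w)$, $s\in\sigma(v)$ and $\bar s\in\sigma(w)$, then $\sigma(u)$ meets $[s,\bar s]$.

(ii) If all hulls are connected, then $H(\xi(s),\xi(\bar s))=\xi([s,\bar s])$ for all $s,\bar s\in\Delta^\circ$.

*Proof* (i) Otherwise, separation gives a vector $d$ with
$$\max_{a\in\sigma(u)}\langle a,d\rangle<\min\{\langle s,d\rangle,\langle\bar s,d\rangle\}.$$
The left side is the directional derivative of $\Psi_u$ at $0$ in direction $d$. For $z=e^{\varepsilon d}$ and small $\varepsilon>0$, it follows that
$$\log g(uz)<\varepsilon\min\{\langle s,d\rangle,\langle\bar s,d\rangle\}\le\min\{\log g(vz),\log g(wz)\},$$
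a contradiction.

(ii) By (i), the hull is contained in $\xi([s,\bar s])$. It is connected and contains $\xi(s)$ and $\xi(\bar s)$. Now apply Lemma 2.3(iv). □

**Definition 4.4** The function $g$ is *regular* if $\sigma(u)=\{s\}$ for some $u\in S$ and $s\in\Delta^\circ$. Otherwise, it is *degenerate*.

For example, $g^{WS}$ is regular and $g^{TS}$ is degenerate.

**Proposition 4.5** If $g$ is regular and all hulls are connected, then $\xi$ is injective.

*Proof* Suppose $\xi(a)=\xi(b)$ with $a\ne b$, and let $D$ be the line through $a$ and $b$. Consider any $u\in S$ with $\sigma(u)=\{s\}\subseteq\Delta^\circ$. Then $s\ne a$, and we choose $\bar s\in\Delta^\circ$ with $s\in\,]a,\bar s[$. Proposition 4.3(ii) gives
$$u\in\xi([a,\bar s])=H(\xi(a),\xi(\bar s))=\xi([b,\bar s]).$$
As $s$ is the only share of $u$, it lies in $[b,\bar s]$. So $a$ and $b$ both lie on the line through $s$ and $\bar s$, that is, $s\in D$.

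By regularity and the closed graph of $\sigma$, there is a nonempty open set $U\subseteq S$ all of whose shares lie in a compact convex set $Q\subseteq\Delta^\circ$. Points with a single share are dense in $U$, and they belong to the compact set $\xi(Q\cap D)$. Thus $U\subseteq\xi(Q\cap D)$, which is a point or an arc. But $U$ contains a simple closed curve, since $p\ge3$. This is a contradiction. □

**Corollary 4.6** Let $p\ge3$, and let $g$ be admissible, strongly monotone, and nondifferentiable at some positive point. Then some test component is disconnected.

*Proof* Let $w\in S$ be positive. If a share of $w$ has support $I$, then $g(w_I)=g(w)$, and so $I=[p]$. Hence $g$ is regular. At a positive point of nondifferentiability, there are two distinct shares in $\Delta^\circ$, so $\xi$ is not injective. Apply Propositions 4.2 and 4.5. □

The corollary covers the modified augmented weighted Tchebycheff norm $g(w)=\max_iw_i+\rho|w|$ for every $\rho>0$. For $p=3$ and $\rho\le1$, three images suffice.

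**Example 4.7** Let $0<\rho\le1$, $\delta=\rho/10$, and
$$y^1=(3,3,3)^\top,\qquad y^2=(3+\delta,4,1)^\top,\qquad y^3=(3+\delta,1,4)^\top .$$
All three images are nondominated, and $\Lambda(y^1)$ contains $e_1$ and $\frac13\mathbf 1$. For $\lambda=(1,a,b)\geqq0$ with $a+b=\frac12$, all three maxima are attained in the first objective. Thus,
$$g(\lambda y^2)+g(\lambda y^3)-2g(\lambda y^1)=2(1+\rho)\delta-\rho/2<0 .$$
So $\Lambda(y^1)$ misses the segment $\{\lambda\in\Lambda:\lambda_1=\frac23\}$, which separates $e_1$ from $\frac13\mathbf 1$.

For the rest of this section, and in Propositions 5.1 and 5.2, we make the following assumption. It is invariant under equivalence.

**Assumption 2** All hulls are star-shaped.

We repeatedly use a simple observation. Let $k$ be a kernel point of $C\subseteq S$, and let $V$ be a linear subspace. Then
$$V\text{ contains a neighborhood in }C\text{ of some }u\in C\ \Longrightarrow\ k\in V.\tag{4.1}$$
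Indeed, $V$ contains both $u$ and $u+\varepsilon k$ for small $\varepsilon>0$.

**Proposition 4.8** For $s,\bar s\in\Delta^\circ$, we have $\xi([s,\bar s])=A(\xi(s),\xi(\bar s))$. In particular, $\operatorname{cone}(M)$ is convex.

*Proof* Put $v=\xi(s)$, $w=\xi(\bar s)$ and $\Gamma=\xi([s,\bar s])=H(v,w)$. We may assume $v\ne w$. Let $k$ be a kernel point of the arc $\Gamma$. The connected subset $A(k,v)\cup A(k,w)$ contains both endpoints, so it equals $\Gamma$. If $k\in\operatorname{span}(v,w)$, then $\Gamma$ is the subarc of $S\cap\operatorname{span}(v,w)$ between $v$ and $w$, as claimed. We therefore suppose that $k,v,w$ are linearly independent and derive a contradiction.

*Case 1: $g$ is regular.* By Proposition 4.5, the convex set $\sigma(k)$ meets $\Delta^\circ$ in exactly one point $s^0$. Hence $\sigma(k)=\{s^0\}$. Since $\mathbf 1$, $v/k$ and $w/k$ are linearly independent, there is $s^1\in\Delta^\circ$ with
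$$\langle s^1-s^0,v/k\rangle>0\qquad\text{and}\qquad\langle s^1-s^0,w/k\rangle>0 .$$
Let $z=\xi(s^1)/k$, so that $g(kz)=1$. As $\varepsilon\downarrow0$,
$$\log g(k+\varepsilon v)=\varepsilon\langle s^0,v/k\rangle+o(\varepsilon),$$
$$\log g((k+\varepsilon v)z)\ge\langle s^1,\log(\mathbf 1+\varepsilon v/k)\rangle=\varepsilon\langle s^1,v/k\rangle+o(\varepsilon).$$
So the point $v^\varepsilon\in S$ proportional to $k+\varepsilon v$ satisfies $g(v^\varepsilon z)>1$ for small $\varepsilon$. The same holds for the analogous point $w^\varepsilon$. Thus $k\notin H(v^\varepsilon,w^\varepsilon)$. By Proposition 4.3(ii), however, this hull is a connected subset of $\Gamma$ with points on both sides of $k$.

*Case 2: $g$ is degenerate.* The subdifferential of a finite convex function at a point is the closed convex hull of the limits of gradients along sequences converging to that point [15, Theorem 25.6]. By degeneracy, all gradients of $\Psi_v$ lie in $\Delta\setminus\Delta^\circ$. Since $\sigma(v)$ meets $\Delta^\circ$, the supports of the shares in $\sigma(v)\setminus\Delta^\circ$ cover $[p]$. We show $k_I\leqq v_I$ for each such support $I$. This gives $k\leqq v$, contrary to the maximality of $k\in M$.

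Let $s^*\in\sigma(v)$ have support $I\ne[p]$. Put $C=H(v_I,w)$ and $P=\{u\in S:u_I=v_I\}$. Every $a\in\,]s^*,s]$ satisfies $\xi(a)=v$, and hence $\xi([a,\bar s])=\Gamma$. Letting $a\to s^*$ gives $\xi(]s^*,\bar s])\subseteq\Gamma$. Monotonicity of $g$, Proposition 4.3(i) and Lemma 2.3(i) now yield
$$\Gamma\subseteq C\subseteq P\cup\Gamma .$$
If $k\in P$, we are done. Otherwise, $C$ and $\Gamma$ coincide near $k$. By (4.1), every kernel point of $C$ lies in
$$\operatorname{span}(k,v)\cap\operatorname{span}(k,w)=\mathbb Rk .$$
So $k$ is a kernel point of $C$. The point $v_I\in C$ has a zero entry and therefore lies outside $\Gamma$. Applying (4.1) at $v_I$ gives $k_I=c\,v_I$ for some $c>0$, and $c=g(k_I)\le1$. □

The next lemma restricts the behavior of $\xi$ at the boundary of $\Delta$. Let $G\subseteq\Delta\times S$ be the closure of the graph of $\xi$. If $(s,v)\in G$, then $s\in\sigma(v)$. For $v\in M$, the converse holds as well, because $\sigma(v)$ is convex and meets $\Delta^\circ$.

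**Lemma 4.9** Let $(s,v),(\bar s,w)\in G$ with $v,w>0$. Suppose that the supports $I$ of $s$ and $J$ of $\bar s$ are proper subsets of $[p]$ with $I\cup J=[p]$. Then $w_I\in\mathbb Rv_I$ or $w_J\in\mathbb Rv_J$.

*Proof* We have $]s,\bar s[\,\subseteq\Delta^\circ$. Approximate both pairs by points of the graph of $\xi$ and pass to the limit in Propositions 4.3(ii) and 4.8. This gives
$$\xi(]s,\bar s[)\subseteq A(v,w)\subseteq H(v,w).$$
By monotonicity and Proposition 4.3(i), the hull $C=H(v_I,w_J)$ therefore satisfies
$$A(v,w)\subseteq C\subseteq\{u\in S:u_I=v_I\}\ \cup\ A(v,w)\ \cup\ \{u\in S:u_J=w_J\}.$$
Suppose the claim fails. Of the three closed sets on the right, only the first contains $v_I$, only the second contains the point of $S$ proportional to $v+w$, and only the third contains $w_J$. By (4.1), a kernel point $k$ of $C$ satisfies
$$k_I\in\mathbb Rv_I,\qquad k=\alpha v+\beta w\ \text{ for some }\alpha,\beta\in\mathbb R,\qquad k_J\in\mathbb Rw_J .$$
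The first condition forces $\beta=0$, and the third forces $\alpha=0$. This contradicts $k\in S$. □

## 5 The classification of the scalarizing functions

We treat regular and degenerate functions separately. In the regular case, we use the following result [1, Theorem 2.17]; see also [16]. *Let $n\ge2$, and let $Q\subseteq\mathbb R^n$ be convex with nonempty interior. Every injective map $Q\to\mathbb R^n$ that takes segments onto segments is the restriction of a projective transformation.*

**Proposition 5.1** Under Assumption 2, a regular function $g$ is equivalent to $g^{WS}$ or to some $g_\kappa$ with $-\infty<\kappa<1$.

*Proof* By Propositions 4.5 and 4.8, the cited result applies to $s\mapsto\xi(s)/|\xi(s)|$ on $\Delta^\circ$. So there is an invertible matrix $L$ such that $\xi(s)$ is a positive multiple of $Ls=(\ell_1(s),\dots,\ell_p(s))^\top$.

*Step 1: the form of $\ell_i$.* Since $\sum_ids_i=0$ on $\Delta$, Lemma 2.3(iii) gives
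$$dE=\sum_i\log\ell_i(s)\,ds_i.\tag{5.1}$$
Thus $E$ is smooth on $\Delta^\circ$. Symmetry of its second derivative yields, for all $a,b$ orthogonal to $\mathbf 1$,
$$\sum_i\frac{\ell_i(a)b_i-\ell_i(b)a_i}{\ell_i(s)}=0 .$$
By homogeneity, this holds for all $s>0$. The values $\ell_1(s),\dots,\ell_p(s)$ can be varied independently, so each numerator vanishes. Hence $\ell_i(a)$ is a fixed multiple of $a_i$ for $a$ orthogonal to $\mathbf 1$. On $\Delta$, we can therefore write
$$\ell_i(s)=\alpha_is_i+\gamma_i(1-s_i).$$
Positivity on $\Delta^\circ$ shows that $\alpha_i,\gamma_i\ge0$ and that they are not both zero.

*Step 2: at most one $\gamma_i$ is positive.* Suppose $\gamma_i,\gamma_j>0$ with $i\ne j$. Fix $s\in\Delta$ with support $[p]\setminus\{i\}$, and let $\bar s\in\Delta$ have support $[p]\setminus\{j\}$. Then $Ls$ and $L\bar s$ are positive. Lemma 4.9 applies to their normalizations in $S$ and gives
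$$\bar s\in\operatorname{span}(s,L^{-1}e_i)\ \cup\ \operatorname{span}(s,L^{-1}e_j).$$
Since $s_j>0$, each of these two spaces contains at most one point of $\Delta$ whose $j$th entry is zero. As $p\ge3$, there are infinitely many choices of $\bar s$, a contradiction.

*Step 3: identification of $g$.* Scaling a variable of $g$ scales the corresponding entry of $\xi$ inversely. Up to equivalence, we may thus assume $\ell_i(s)=s_i$ for $i<p$, and
$$\ell_p(s)=s_p\qquad\text{or}\qquad\ell_p(s)=1-s_p+\alpha s_p .$$
Here $\alpha>0$, because $L$ is invertible. By (5.1), the matrix $L$ determines $E$ on $\Delta^\circ$ up to an additive constant. By (2.2), it determines $g$ up to a positive factor. It remains to exhibit one admissible function for each $L$.

The first alternative is realized by $g^{WS}$. For the second, let $\kappa=1-1/\alpha$ and $w=Ls$ with $s\in\Delta^\circ$. Then $r=1-s_p$ and $t=r+\alpha s_p>r$. For $i<p$,
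$$\frac{w_i\,\partial_ig_\kappa(w)}{g_\kappa(w)}=\frac{s_i}{(1-\kappa)t+\kappa r}=\frac{s_i}{r+s_p}=s_i .$$
So $s$ is the share of $w/g_\kappa(w)$, and $g_\kappa$ realizes $L$. □

A projective transformation determines its matrix up to a scalar, and equivalence does not change the ratio $\alpha_i/\gamma_i$ at the index with $\gamma_i>0$. Hence the norms $g_\kappa$ with finite $\kappa$ are pairwise inequivalent.

**Proposition 5.2** Under Assumption 2, a degenerate function $g$ is equivalent to $g^{TS}$ or to $g_{-\infty}$.

*Proof* Scale the variables so that $g(e_i)=1$ for all $i$. Then $B\subseteq[0,1]^p$. Let $c_i=\sup_{w\in M}w_i$. For positive $u\in B$ and $s\in\Delta^\circ$, we have $\langle s,\log u\rangle\le E(s)\le s_i\log c_i$. Letting first $s\to e_i$ and then $u\to e_i$, we obtain
$$\sup_{w\in M}w_i=1\quad\text{for all }i.\tag{5.2}$$
If $M$ is a single point, then $M=\{\mathbf 1\}$, so $B=[0,1]^p$ and $g=g^{TS}$.

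Assume now that $M$ has more than one point. Being connected, it has no isolated points. Let $M_i=\{w\in M:w_i=1\}$, and let $M_i^\circ$ be the interior of $M_i$ relative to $M$.

*Step 1: the union of the sets $M_i^\circ$ is dense in $M$.* Let $U\ne\emptyset$ be the intersection of $M$ with an open convex cone. By Proposition 4.8, $\operatorname{cone}(U)$ is convex and has the same linear span as $M$.

Let $w\in U$. As in Case 2 of Proposition 4.8, the proper supports of shares of $w$ cover $[p]$. Choose an inclusion-wise maximal proper support $I$ and a proper support $J\not\subseteq I$. By convexity of $\sigma(w)$, the set $I\cup J$ is also a support, so it equals $[p]$. Assign the pair $(I,J)$ to $w$.

For each pair that occurs, fix one point $v\in U$ with this pair. By Lemma 4.9, every point with the same pair lies in one of the subspaces $\{u:u_I\in\mathbb Rv_I\}$ and $\{u:u_J\in\mathbb Rv_J\}$. A convex set that is covered by finitely many subspaces lies in one of them. Hence there are $v\in U$ and a support $I$ of a share of $v$ such that $w_I\in\mathbb Rv_I$ for all $w\in U$, and thus for all $w\in M$.

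Since $g(v_I)=1\ge g(w_I)$, we have $w_I\leqq v_I$ for all $w\in M$. By (5.2), $v_i=1$ for $i\in I$. As $U$ was arbitrary, the relatively closed set $\bigcup_iM_i$ is dense in $M$, so it equals $M$. The interiors of finitely many closed sets that cover a space have a dense union.

*Step 2: if $v=\xi(s)\in M_i^\circ$, then $v$ has a share with support $[p]\setminus\{i\}$.* For $0\le\tau<1$, let $s(\tau)\in\Delta$ have $i$th entry $\tau$ and the remaining entries proportional to those of $s$. The set
$$T=\{\tau\in(0,1):\xi(s(\tau))=v\}$$
is nonempty and closed in $(0,1)$. Let $\tau\in T$, and let $\bar\tau$ be close to $\tau$. Then $u=\xi(s(\bar\tau))$ lies in $M_i$, and optimality gives
$$\langle s(\bar\tau),\log u-\log v\rangle\ge0\ge\langle s(\tau),\log u-\log v\rangle .$$
As $u_i=v_i$, the two outer terms differ by a positive factor. So both vanish, and $u=v$. Thus $T$ is also open, and $T=(0,1)$. By closedness, $s(0)\in\sigma(v)$.

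*Step 3: only one set $M_i^\circ$ is nonempty.* Otherwise, choose distinct points $v\in M_i^\circ$ and $w\in M_j^\circ$ with $i\ne j$. Apply Step 2 and Lemma 4.9. After possibly exchanging the roles of the two points, we have $w_I=c\,v_I$ for $I=[p]\setminus\{i\}$. Here $c=g(w_I)\le1$, and $w_i\le1=v_i$. So $w\leqq v$, contrary to the maximality of $w$. After a permutation, Step 1 gives $M=M_p=M_p^\circ$.

*Step 4: identification of $g$.* The function $\hat g(\mu)=g(\mu,0)$ is admissible in $p-1$ variables. We mark its associated objects with a hat. By Step 2 and Lemma 2.3(i),
$$\xi((1-\tau)a,\tau)=(\hat\xi(a),1)\qquad\text{for }a\in\hat\Delta^\circ,\ 0<\tau<1 .$$
Hence $E((1-\tau)a,\tau)=(1-\tau)\hat E(a)$, and (2.2) yields
$$g(w)=\max\{\hat g(\hat w),w_p\}.$$
Moreover, $\hat M\times\{1\}=M=\operatorname{cone}(M)\cap\{w_p=1\}$, so $\hat M$ is convex.

We claim that all shares of points of $\hat M$ are positive. Suppose that $v\in M$ and that $a\in\hat\sigma(\hat v)$ has support $I_0\ne[p-1]$. Both $(a,0)$ and $e_p$ are shares of $v$, so $v$ has a share with support $I=I_0\cup\{p\}$. Every $w\in M$ has a share with support $J=[p-1]$. Apply Lemma 4.9. In its first alternative, $w_I=v_I$, because $w_p=v_p$. In the second, $w_J=v_J$, because $g(w_J)=g(v_J)=1$. In both cases, $w_i=v_i$ for $i\in I_0$. By (5.2), we get $M_i=M$ for $i\in I_0$, contrary to Step 3.

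By the claim and the closed graph of $\hat\sigma$, the set $\hat M$ is open in $\hat S$. Since $\hat g=1$ on the convex set $\hat M$, the function $\hat g$ is additive on the open convex cone over $\hat M$. It therefore agrees there with a linear form $\langle b,\cdot\rangle$. Consequently, $b\,\hat\xi(a)=a$ for all $a\in\hat\Delta^\circ$. So $b>0$, and the cone over $\hat M$ is the whole positive orthant. The normalization gives $b=\mathbf 1$, that is, $g=g_{-\infty}$. □

We can now state the classification.

**Theorem 5.3** Let $p\ge3$, and let $g$ be admissible, for instance a monotone norm.

(i) The function $g$ has property (S) if and only if it is equivalent to $g^{WS}$, to $g^{TS}$, or to some $g_\kappa$ with $-\infty\le\kappa<1$. For every other $g$, there is an instance with integer images in which the component of a nondominated image has interior points relative to $\Lambda$ and is not star-shaped.

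(ii) It has property (I) if and only if it is equivalent to $g^{WS}$, $g^{TS}$ or $g_{-\infty}$.

(iii) It has both (S) and (L) if and only if it is equivalent to $g^{WS}$ or $g^{TS}$.

*Proof* The norm $g^{WS}$ has all three properties because its components are convex, and $g^{TS}$ has them by [8]. Note that (I) implies (S). So every $g_\kappa$ has (S), by Propositions 3.2 and 3.3.

Conversely, if all test components are star-shaped, then Assumption 2 holds by Proposition 4.2. Propositions 5.1 and 5.2 now give (i). Statements (ii) and (iii) follow from (i) together with Propositions 3.3 and 3.4. □

Under common additional requirements on the norm, the list becomes shorter.

**Corollary 5.4** Let $p\ge3$ and $q>0$, let $N$ be a monotone norm, and consider the scalarization $\min_{y\in Y}N(\lambda^{1/q}y)$ with $\lambda\in\Lambda$.

(i) If $N$ is invariant under permutations of the variables, then (S) holds in every instance if and only if $N(w)$ is a constant multiple of $(\sum_iw_i^q)^{1/q}$ or of $\max_iw_i$.

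(ii) If $N$ is strongly monotone, then (S) holds in every instance if and only if $N(w)=(\sum_ic_iw_i^q)^{1/q}$ for some $c>0$.

*Proof* Apply Theorem 5.3(i) to $g(w)=N(w^{1/q})^q$. The restriction of $g_\kappa$ to the variables $w_1,w_2$ is linear, whereas its restriction to $w_1,w_p$ is not. So no function equivalent to $g_\kappa$ is permutation invariant. Neither $g^{TS}$ nor any $g_\kappa$ is strongly monotone. □

## 6 Conclusion

For at least three objectives, we have determined all monotone norms that share the star-shapedness properties of the weighted Tchebycheff norm. Star-shapedness of components holds for a continuum of inequivalent norms, and star-shapedness of intersections holds for three. Star-shapedness together with convexity along segments from the vertices singles out the two classical scalarizations.

This bears on the extensions proposed in [8]. For an $\ell_q$-norm with $1\le q<\infty$, the form $(\sum_i\lambda_iy_i^q)^{1/q}$ is the only power weighting with property (S). For the modified augmented weighted Tchebycheff norm, components can be disconnected however small the positive parameter is. No homeomorphism of the weight set removes this obstacle, so a method that grows each component from a single weight can miss part of it.

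The classification does not cover scalarizations outside Definition 2.1, such as those with an unweighted augmentation term. It also remains open to describe all admissible functions whose components are always connected. Corollary 4.6 gives a necessary condition.
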